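# When can the Laplace mechanism be truncated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric differential privacy, a Laplace mechanism reports $z$ on input $y$ with density $\lambda(z)e^{-\epsilon d(y,z)}$, where the scaling function $\lambda$ does not depend on $y$. On an interval, $\lambda$ can be chosen so that the reports stay in the interval. We ask which other convex regions have this property. In the plane, for every norm and every $\epsilon>0$, the only such convex bodies are, up to linear coordinates, the axis-parallel rectangles with the Manhattan metric. In higher dimensions there are none for differentiable norms, and only boxes for the Manhattan metric. For the Euclidean metric in dimension $n\ge2$, we then determine how far the reports must leave the region. For a half-plane the least margin is exactly $1/(2\epsilon)$, and for a half-space it is $1/\epsilon$ times the largest zero of an explicit Laguerre polynomial. For every convex body, whatever its size and shape, it is $n/\epsilon$ up to absolute constants.

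## 1 Introduction

The notion of $d$-privacy, studied by Chatzikokolakis, Andrés, Bordenabe and Palamidessi [1], extends differential privacy to secrets in a metric space. Its basic tool is the Laplace mechanism from a set of secrets $\mathcal Y$ to a set of reports $\mathcal Z$ [1, Definition 6]. This mechanism has density $\lambda(z)e^{-\epsilon d(y,z)}$, and one scaling function $\lambda$ must normalize it for all $y$ at once.

This form has two advantages. It avoids the input-dependent normalization of the exponential mechanism, which can double the privacy parameter [4]. Moreover, a report $z$ always multiplies the adversary's prior by $e^{-\epsilon d(\cdot,z)}$, so it has the same meaning near the border of $\mathcal Y$ as in the middle.

Four instances are given in [1]. In three of them $\mathcal Z$ is a whole line or plane and $\lambda$ is constant. The fourth is the Truncated Geometric mechanism [3], in which $\mathcal Z=\mathcal Y$ is a quantized interval and the endpoints receive extra weight. Domains in several dimensions are usually bounded too: a city, a set of histograms, the range of a smart meter. It is therefore natural to ask which of them have an analogue of the fourth instance. When there is none, how much larger than $\mathcal Y$ must $\mathcal Z$ be?

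We show that truncation is exceptional. A product of one-dimensional mechanisms works on a rectangle with the Manhattan metric, and among planar convex bodies nothing else works, for any norm or any $\epsilon$.

On the other hand, in Euclidean space a margin independent of the region always suffices. For a half-space, finding the smallest margin turns out to be a problem of Gaussian quadrature, which we solve exactly. In the plane, all reports beyond a straight border can be placed on one line at distance $1/(2\epsilon)$, and no smaller distance is possible.

**Related work** In practice, reports are kept in a region by remapping them [2], or by renormalizing the density and recalibrating the noise [5]. Neither operation preserves the Laplace form in general.

The closest work on privacy is that of ElSalamouny, Chatzikokolakis and Palamidessi [6, 7]. Their *tight-constraints* mechanisms are the Laplace mechanisms with $\mathcal Z=\mathcal Y$ finite. These are optimal for the binary gain on a region of priors, and their existence is decided instance by instance through a linear system. Our results give a geometric obstruction for all sufficiently fine discretizations.

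The normalization equation also appears in Leinster's theory of magnitude [8], where its signed solutions are called *weight measures*. Willerton [9] gave the solution for an interval, and Meckes [10] studied spaces with nonnegative solutions. In this language, Theorem 2 classifies the convex bodies in normed planes that have a nonnegative weight measure. For odd-dimensional Euclidean balls the solution is known to involve boundary derivatives [12, 13], so that case of Theorem 3 is implicit in earlier work. Convex bodies with the Manhattan metric are studied in [14].

We take from this literature the use of Bessel kernels [11] and of Wiener–Hopf factorization at a boundary [15]. These works place the weights on the set itself. To our knowledge, the margin needed to make them nonnegative has not been considered.

**Contribution**

- We classify the planar convex bodies and norms that admit a truncated Laplace mechanism.
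- In every dimension $n\ge2$, we settle the same question for differentiable norms, for the Manhattan metric, and for boxes with the Maximum metric.
- We compute the exact margin of a Euclidean half-space.
- We show that every Euclidean convex body in dimension $n\ge2$ has margin $\Theta(n/\epsilon)$.

**Plan of the paper** Section 2 fixes the definitions. Section 3 treats mechanisms whose reports stay in the region, and Section 4 those with a margin. Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Metrics and regions** All metrics are induced by norms on $\mathbb R^n$. We write $d_1,d_2,d_\infty$ for the Manhattan, Euclidean and Maximum metrics. A *convex body* is a compact convex set with nonempty interior. A *box* is a convex body that is a product of intervals.

**Mechanisms** A mechanism $K$ assigns a probability measure $K(y)$ to each $y\in\mathcal Y$. It is $\epsilon d$-private if $K(y)(Z)\le e^{\epsilon d(y,y')}K(y')(Z)$ for all secrets $y,y'$ and events $Z$.

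The scaling function of [1] is a density with respect to a reference measure. We merge the two into one measure, so that our negative results hold for every choice of reference measure.

**Definition 1.** *Let $\mathcal Z\subseteq\mathbb R^n$ be closed, and let $\lambda$ be a nonnegative Borel measure on $\mathcal Z$ such that*
$$u(y):=\int e^{-\epsilon d(y,z)}\,\lambda(dz)=1\qquad\text{for all }y\in\mathcal Y.\tag{1}$$
*Then $K(y)(dz)=e^{-\epsilon d(y,z)}\lambda(dz)$ is a* Laplace mechanism *from $(\mathcal Y,\epsilon d)$ to $\mathcal Z$. It is* truncated *if $\mathcal Z=\mathcal Y$.*

Every such mechanism is $\epsilon d$-private, by the triangle inequality. The following example is checked by integrating one coordinate at a time.

**Fact 1 ([9, 14]).** *The box $\prod_i[p_i,q_i]$ has a truncated Laplace mechanism for $\epsilon d_1$, given by*
$$\lambda=\bigotimes_i\tfrac12\big(\delta_{p_i}+\delta_{q_i}+\epsilon\,\mathrm{Leb}|_{[p_i,q_i]}\big).$$

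## 3 Truncated mechanisms

### 3.1 The plane

Our first result is that Fact 1 is the only planar example.

**Theorem 2.** *Let $\mathcal Y\subset\mathbb R^2$ be a convex body, let $d$ be induced by any norm, and let $\epsilon>0$. Then $(\mathcal Y,\epsilon d)$ has a truncated Laplace mechanism iff there are linear coordinates in which $d=d_1$ and $\mathcal Y$ is a box.*

Intuitively, moving inwards from a corner brings the secret closer to the other reports. Only an atom of $\lambda$ at the corner can compensate for this, and an atom forces the norm to be linear on the angle at that corner. This leaves two candidates: the Manhattan rectangle, and a triangle with a weighted Manhattan metric on its barycentric coordinates. Most of the proof is devoted to excluding the triangle.

*Example 1.* The relative frequencies of two categories form a segment, which has a truncated Laplace mechanism for the total variation distance. The frequencies of three categories form a triangle, which has none, for any $\epsilon$.

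### 3.2 Higher dimensions

**Theorem 3.** *Let $\mathcal Y\subset\mathbb R^n$ be a convex body, $n\ge2$, and let $\epsilon>0$.*

*(i) If the norm inducing $d$ is differentiable away from $0$, then $(\mathcal Y,\epsilon d)$ has no truncated Laplace mechanism.*

*(ii) $(\mathcal Y,\epsilon d_1)$ has a truncated Laplace mechanism iff $\mathcal Y$ is a box.*

*(iii) If $\mathcal Y$ is a box, then $(\mathcal Y,\epsilon d_\infty)$ has none.*

Part (i) covers the $\ell_p$ metrics for $1<p<\infty$, including the one used for geolocation. Part (iii) covers the smart meter metric of [1], for readings that range over an interval.

The obstruction persists after discretization.

**Corollary.** *Suppose that a convex body $\mathcal Y$ has no truncated Laplace mechanism for $\epsilon d$. Then there is $h>0$ such that no finite $h$-dense subset of $\mathcal Y$ has a tight-constraints mechanism for $\epsilon d$.*

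## 4 Mechanisms with a margin

In this section the metric is Euclidean. Let $\mathcal Y_r$ be the set of points at distance at most $r$ from $\mathcal Y$.

**Definition 2.** *The* margin *$\operatorname{mar}(\mathcal Y,\epsilon)$ is the infimum of the $r\ge0$ for which there is a Laplace mechanism from $(\mathcal Y,\epsilon d_2)$ to $\mathcal Y_r$.*

### 4.1 Half-spaces

For $n\ge2$, put
$$\kappa=\frac{n+1}2,\qquad k=\Big\lfloor\frac{n+2}4\Big\rfloor,\qquad \beta=\kappa-2k\in\{-\tfrac12,0,\tfrac12,1\}.$$
Let $\tau_n$ be the largest zero of the Laguerre polynomial $L_k^{(\beta)}$, the orthogonal polynomial of degree $k$ for the weight $t^\beta e^{-t}$ on $(0,\infty)$.

**Theorem 4.** *A closed half-space of $\mathbb R^n$, $n\ge2$, has margin exactly $\tau_n/\epsilon$. The margin is attained by a mechanism whose reports outside the half-space lie on $k$ parallel hyperplanes.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
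|---|---|---|---|---|---|---|
| $\tau_n$ | $1/2$ | $1$ | $3/2$ | $2$ | $(3+\sqrt6)/2$ | $2+\sqrt2$ |

The largest Laguerre zero is asymptotic to $4k$ [16, Chapter VI], so $\tau_n/n\to1$. This is much larger than the typical displacement across the border under ordinary Laplace noise, which is of order $\sqrt n/\epsilon$.

Near most boundary points, a large convex body resembles a half-space. This gives the following bound.

**Corollary.** *Every convex body $\mathcal Y\subset\mathbb R^n$, $n\ge2$, satisfies $\liminf_{\epsilon\to\infty}\epsilon\operatorname{mar}(\mathcal Y,\epsilon)\ge\tau_n$.*

### 4.2 Arbitrary convex bodies

The order of magnitude is the same for all convex bodies, including those much smaller or thinner than $1/\epsilon$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $\epsilon>0$ and all convex bodies $\mathcal Y\subset\mathbb R^n$,*
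$$\max\Big(cn,\frac{n-7}2\Big)\le\epsilon\operatorname{mar}(\mathcal Y,\epsilon)\le Cn.$$
*The upper bound holds for every nonempty set $\mathcal Y$. On $\mathcal Y_{Cn/\epsilon}$, one can take $\lambda$ to have a density between $1/2$ and $3/2$ times the constant scaling function of the usual Laplace mechanism.*

The lower bound holds because (1) forces a reweighting of $\lambda$ to match the first $\lfloor n/2\rfloor$ moments of a distribution with exponential tails. For the upper bound, we remove the distant reports and compensate by a small change to the remaining weights.

## 5 Conclusion

We have studied when the scaling function of a Laplace mechanism can confine its reports to a region. Among planar convex bodies, this is possible only for Manhattan rectangles. In Euclidean space of dimension at least two, a convex body needs a margin of order $n/\epsilon$, and the exact margin of a half-space is given by a Laguerre zero.

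We leave open whether Theorem 2 extends to all norms in dimension three or more, in particular to the Maximum metric on regions other than boxes. We also do not know whether every convex body has margin at least $\tau_n/\epsilon$ for every $\epsilon$.

## References

1. Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., Palamidessi, C.: Broadening the scope of differential privacy using metrics. In: Proc. of PETS (2013)
2. Andrés, M.E., Bordenabe, N.E., Chatzikokolakis, K., Palamidessi, C.: Geo-indistinguishability: differential privacy for location-based systems. In: Proc. of CCS (2013)
3. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: Proc. of STOC (2009)
4. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. of FOCS (2007)
5. Holohan, N., Antonatos, S., Braghin, S., Mac Aonghusa, P.: The bounded Laplace mechanism in differential privacy. J. Privacy and Confidentiality **10** (2020)
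6. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind, LNCS 8464 (2014)
7. Chatzikokolakis, K., ElSalamouny, E., Palamidessi, C.: Efficient utility improvement for location privacy. PoPETs **2017**(4) 308–328
8. Leinster, T.: The magnitude of metric spaces. Doc. Math. **18** (2013)
9. Willerton, S.: On the magnitude of spheres, surfaces and other homogeneous spaces. Geom. Dedicata **168** (2014)
10. Meckes, M.W.: Positive definite metric spaces. Positivity **17** (2013)
11. Meckes, M.W.: Magnitude, diversity, capacities, and dimensions of metric spaces. Potential Anal. **42** (2015)
12. Barceló, J.A., Carbery, A.: On the magnitudes of compact sets in Euclidean spaces. Amer. J. Math. **140** (2018)
13. Willerton, S.: The magnitude of odd balls via Hankel determinants of reverse Bessel polynomials. Discrete Analysis (2020)
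14. Leinster, T., Meckes, M.W.: The magnitude of a metric space: from category theory to geometric measure theory. In: Measure Theory in Non-Smooth Spaces, De Gruyter (2017)
15. Gimperlein, H., Goffeng, M., Louca, N.: Semiclassical analysis of a nonlocal boundary value problem related to magnitude. J. Anal. Math. (2024)
16. Szegő, G.: Orthogonal Polynomials. 4th edn., AMS (1975)

## A Proofs for Section 3

We absorb $\epsilon$ into the norm, which we call $N$. Suppose that $\lambda$ is a solution of (1) supported on the convex body $\mathcal Y$. It is finite, with mass at most $e^{\operatorname{diam}\mathcal Y}$.

Let $T_y$ be the closed cone generated by $\mathcal Y-y$. The subdifferential $\partial N(x)$ consists of the linear forms $p$ with $|p|\le N$ and $p(x)=N(x)$. The one-sided derivative $N'(x;v)=\max_{p\in\partial N(x)}p(v)$ is sublinear in $v$, and $N'(0;v)=N(v)$.

### A.1 Two lemmas

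**Lemma 1.** *For $y\in\mathcal Y$ and $v\in T_y$,*
$$\int e^{-N(y-z)}N'(y-z;v)\,\lambda(dz)=0.$$
*If $\lambda(\{y\})>0$, then $N$ is linear on $T_y$.*

*Proof.* Differentiate (1) along segments of $\mathcal Y$ starting at $y$, using dominated convergence. The identity extends to $T_y$ by continuity.

For $v,w\in T_y$, the nonnegative function $N'(y-z;v)+N'(y-z;w)-N'(y-z;v+w)$ therefore vanishes $\lambda$-a.e. If $y$ is an atom, taking $z=y$ shows that $N$ is additive on $T_y$. ∎

**Lemma 2.** *Let $n\ge2$, let $\ell\ne0$ be linear with $|\ell|\le N$, and let $y\in\mathcal Y$. If the hyperplane $\{\ell=\ell(y)\}$ meets the interior of $\mathcal Y$, then $N(y-z)=|\ell(y-z)|$ cannot hold for $\lambda$-almost all $z$.*

*Proof.* Suppose that it does. For $y'\in\mathcal Y$ on the hyperplane, $N(y'-z)\ge|\ell(y'-z)|=N(y-z)$ a.e. Since $u(y')=u(y)$, equality holds for all $z\in\operatorname{supp}\lambda$.

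Fix an interior point $y_0$ of $\mathcal Y$ on the hyperplane, and let $\Gamma$ be the convex cone $\{N=\ell\}$. For $z\in\operatorname{supp}\lambda$ we have $\ell(z-y_0)\neq0$, as otherwise $z$ would equal every such $y'$. Varying $y'$ near $y_0$ shows that $z-y_0$ is interior to $\Gamma$ or to $-\Gamma$.

By compactness of the support, $u=Ae^{\ell}+Be^{-\ell}$ near $y_0$, with $A,B\ge0$. This function is not identically $1$. ∎

### A.2 Proof of Theorem 3

*(i)* At an atom $y$, Lemma 1 shows that $\nabla N(z-y)$ has the same value $\ell_y$ for all $z\in\mathcal Y\setminus\{y\}$. Distinct atoms satisfy $\ell_y=-\ell_{y'}$, so there are at most two. Choose a line $y_0+\mathbb Re$ containing them, with $N(e)=1$. Put $\ell=\nabla N(e)$ and $Ax=x-\ell(x)e$.

By Lemma 1, the vector
$$g(y)=\int_{z\ne y}e^{-N(y-z)}\nabla N(y-z)\,\lambda(dz)$$
vanishes at every non-atom of $\mathcal Y$, while $A(y-y_0)$ vanishes at the atoms. Since $\nabla N$ is odd,
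$$0=2\int g(y)\cdot A(y-y_0)\,\lambda(dy)=\iint_{y\ne z}e^{-N(y-z)}\,\nabla N(y-z)\cdot A(y-z)\,\lambda(dy)\lambda(dz).$$
We have $\nabla N(x)\cdot Ax\ge N(x)-|\ell(x)|\ge0$. Hence $N=|\ell|$ on all differences of points of $\operatorname{supp}\lambda$.

It follows that $U(t)=\int e^{-|t-\ell(z)|}\lambda(dz)$ equals $1$ on $\ell(\operatorname{supp}\lambda)$. It is convex on each complementary interval and tends to $0$ at infinity, so $U\le1$. For interior $y$ we obtain $1=u(y)\le U(\ell(y))\le1$. Thus $N(y-z)=|\ell(y-z)|$ a.e., contradicting Lemma 2.

*(ii)* Sufficiency is Fact 1. For necessity, rescale so that $\epsilon=1$. Fix $\sigma\in\{\pm1\}^n$, and let $O$ be the corresponding closed orthant. Applying $\prod_i(1+\sigma_i\partial_i)$ to (1), in the sense of distributions, gives $K(y)(y+O)=2^{-n}$ for almost every interior $y$.

Let $y^*$ maximize $\sum_i\sigma_iy_i$ on $\mathcal Y$. As $y\to y^*$, the set $(y+O)\cap\mathcal Y$ is contained in arbitrarily small balls about $y^*$. The mass of the corresponding punctured balls tends to $0$. Hence $y^*\in y+O$ for almost every interior $y$ near $y^*$, and by convexity $\mathcal Y\subseteq y^*-O$. So $\mathcal Y$ contains every corner of its bounding box.

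*(iii)* Place a vertex at $0$, with $\mathcal Y$ in the positive orthant. The norm is not linear on that orthant, so $0$ is not an atom. For $v=(1,\dots,1)$ we have $N'(-z;v)=-\epsilon$ for every $z\in\mathcal Y\setminus\{0\}$. This contradicts Lemma 1. ∎

### A.3 Proof of Theorem 2: reduction to triangles

Sufficiency is Fact 1. For necessity, we first show that every exposed point $y$ of $\mathcal Y$ is an atom.

We claim that there is $v\in\operatorname{int}T_y$ with $p(v)\ge0$ whenever $p\in\partial N(x)$ and $0\ne x\in\mathcal Y-y$.

- Suppose that $T_y$ is pointed, with generators $e_1,e_2$ of norm $1$. Take $v=e_1+e_2$. Up to symmetry, $x=se_1+tv$ with $s,t\ge0$. If $t=0$, then $p(v)=1+p(e_2)\ge0$. If $t>0$, then $N(x)\ge s$ by the triangle inequality, so $tp(v)=N(x)-sp(e_1)\ge0$.
- Suppose that $T_y$ is a half-plane bounded by $\mathbb Re$, with $N(e)=1$. Take $v\in\operatorname{int}T_y$ in the kernel of an element of $\partial N(e)$. Then $x=se+tv$ with $N(x)\ge|s|$, and $t>0$ because $y$ is exposed. So $tp(v)=N(x)-sp(e)\ge0$.

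Thus $N'(y-z;v)\le0$ for all $z\in\mathcal Y\setminus\{y\}$. If $y$ were not an atom, Lemma 1 would give, for almost every $z$, some $p\in\partial N(z-y)$ with $p(v)=0$. Such a $p$ equals $\pm\ell$, where $\ell$ is a fixed form of dual norm $1$ vanishing on $v$. This contradicts Lemma 2.

Hence $N$ is linear on $T_y$ at every exposed point. Two unit vectors in such a cone have a sum of norm $2$, so the exterior angles at exposed points are bounded below. There are therefore finitely many exposed points. A convex body is the closed convex hull of its exposed points (Straszewicz's theorem), so $\mathcal Y$ is a polygon.

Let $e$ be an extreme point of the unit ball of $N$. Neither $e$ nor $-e$ is interior to a cone on which $N$ is linear. So each vertex of $\mathcal Y$ lies on one of the two supporting lines parallel to $e$. There are at least two independent choices of $e$, and therefore all vertices are corners of one parallelogram.

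If there are four vertices, then $\mathcal Y$ is this parallelogram, and the unit ball has extreme points only in the directions of its sides. This is a Manhattan box.

Otherwise $\mathcal Y$ is a triangle, and $N$ is linear on the six sectors cut out by the directions of its sides. In barycentric coordinates,
$$\mathcal Y=\{z\in\mathbb R^3:z\ge0,\ z_1+z_2+z_3=1\},\qquad N(x)=\sum_i\alpha_i|x_i|,\quad\alpha_i\ge0.$$
Indeed, subtracting suitable multiples of the $|x_i|$ removes the creases of $N$ and leaves an even linear function, which is zero. If some $\alpha_i=0$, the metric is Manhattan and Theorem 3(ii) gives a contradiction. It remains to exclude the case in which all $\alpha_i>0$.

### A.4 Proof of Theorem 2: triangles

Write $\omega_1=\alpha_2+\alpha_3$, $\omega_2=\alpha_1+\alpha_3$, $\omega_3=\alpha_1+\alpha_2$ and $\Omega=\omega_1\omega_2\omega_3$. Vertex $i$ is the point with $z_i=1$. Let $\mathbb E$ denote expectation under $K(y)$, and put $s_i=\operatorname{sign}(z_i-y_i)$.

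At an interior point $y$, Lemma 1 applies to both $v$ and $-v$. It shows that $\lambda$ gives no mass to the lines $z_i=y_i$, and that
$$\alpha_1\mathbb Es_1=\alpha_2\mathbb Es_2=\alpha_3\mathbb Es_3.\tag{2}$$

**Step 1: a first identity on a side.** For $y=(1-x,x,0)$ with $0<x<1$, put
$$L(x)=K(y)\{z_3=0,\ z_2<x\},\qquad R(x)=K(y)\{z_3=0,\ z_2>x\}.$$
Let $b$ be the restriction of $\lambda$ to this open side, parametrized by $x$. In distributions, $L'=b-\omega_3L$ and $R'=\omega_3R-b$.

Letting an interior point tend to $y$ in (2) gives
$$\alpha_1\big(2K(y)\{z_1>1-x\}-1\big)=\alpha_3(1-2L-2R).\tag{3}$$
Put $t=1-z_1$. For $t<x$ we have $N(y-z)=\omega_3(x-t)+\omega_1z_3$. Applying $d/dx+\omega_3$ to (3) therefore shows that the image of $e^{-\omega_1z_3}\lambda$ under $t$ has, on $(0,1)$, the density
$$m(x)=\frac{\omega_3\,(\omega_2-4\alpha_3R(x))}{2\alpha_1}.\tag{4}$$
In particular, $b$ has a bounded density, still denoted $b$. So does the restriction $\tilde b$ of $\lambda$ to the open side $z_2=0$, parametrized by $t$. They satisfy
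$$b(x)+e^{-\omega_1x}\tilde b(x)\le m(x)\quad\text{a.e.}\tag{5}$$
Let $a=L(0+)$ be the mass of vertex 1. Letting $x\to0$ in (3) and (4) gives
$$R(0)=\frac{\omega_2(1-2a)}{2\alpha_3},\qquad m(0)=\frac{\omega_2\omega_3(4a-1)}{2\alpha_1}.\tag{6}$$

**Step 2: a second identity on the side.** Fix $x$ and move along $y=(1-x-\eta,x,\eta)$. By (2), $\mathbb E(\alpha_3s_3-\alpha_2s_2)=0$ for small $\eta>0$. The $\eta$-derivative of $-N(y-z)$ is $\alpha_3s_3-\alpha_1s_1$. The sign $s_2$ is constant, and $s_3$ jumps by $-2$ at $\eta=z_3$. Hence, for small $h$,
$$2\alpha_3\int_{0<z_3<h}e^{-\omega_3|z_2-x|}\,d\lambda=\int_0^h\mathbb E\big[(\alpha_3s_3-\alpha_2s_2)(\alpha_3s_3-\alpha_1s_1)\big]\,d\eta.\tag{7}$$

The three signs are never all equal, so $s_1s_2+s_1s_3+s_2s_3=-1$ a.e. In the limit $\eta\to0$,
$$\alpha_i\mathbb Es_i=\alpha_3(1-2L-2R),\quad\mathbb Es_1s_3=\mathbb Es_1-2(L-R),\quad\mathbb Es_2s_3=\mathbb Es_2+2(L-R).$$
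Substituting, the right-hand integrand in (7) tends to $4\alpha_3(\omega_2L+\omega_1R-q)$, where $q=\omega_1\omega_2/(4\alpha_3)$.

Let $\rho_h$ be the image of $h^{-1}\lambda|_{\{0<z_3<h\}}$ under $z_2$. By (7), these measures are bounded as $h\to0$, and every weak limit $\rho$ on $[0,1]$ satisfies
$$\int e^{-\omega_3|s-x|}\rho(ds)=2(\omega_2L+\omega_1R-q).$$
Let $\rho_-(x)$ and $\rho_+(x)$ be the parts of this integral over $[0,x]$ and $(x,1]$. Its derivative is $\omega_3(\rho_+-\rho_-)$ a.e. With $\delta=(\alpha_1-\alpha_2)/\omega_3=(\omega_2-\omega_1)/\omega_3$, we obtain
$$\rho_+=2\omega_1R+\delta b-q,\qquad\rho_-=2\omega_2L-\delta b-q\qquad\text{a.e.}\tag{8}$$
These identities determine $\rho$, so $\rho_h\to\rho$. On $(0,1)$ we have $\rho_+'-\omega_3\rho_+=-\rho\le0$, which reads
$$\delta b'\le g,\qquad\text{where }g=(\omega_1+\omega_2)b-\omega_3q.\tag{9}$$
If $\delta\ne0$, then (8) also shows that $b$ has a version of bounded variation.

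**Step 3: the densities at a vertex.** Take a sequence $h\to0$ along which the averages of $b$ and $\tilde b$ over $(0,h)$ converge, to $b_0$ and $\tilde b_0$.

By Step 1, $\lambda\{0<t<h\}/h\to m(0)$. The part of this set with $z_3>0$ lies in $\{0<z_3<h,\ z_2<h\}$. Hence $\rho(\{0\})\ge m(0)-b_0$. On the other hand, (8) gives $\rho(\{0\})=2\omega_2a-\delta b_0-q$. Eliminating $a$ by (6), we get
$$b_0\ge\frac{m(0)}2+\frac{\omega_2\omega_3}8\Big(\frac1{\alpha_3}-\frac1{\alpha_2}\Big).\tag{10}$$
The same bound holds for $\tilde b_0$ with indices 2 and 3 exchanged, and $m(0)$ is symmetric in these indices. Since $b_0+\tilde b_0\le m(0)$ by (5), both bounds are equalities and
$$b_0+\tilde b_0=m(0).\tag{11}$$

**Step 4: sides ending at a vertex of least weight.** Suppose that $\alpha_2\le\alpha_1$ and $\alpha_2\le\alpha_3$, and put $\Delta=\alpha_1-\alpha_2$. Since $\rho_+\ge0$,
$$2\omega_1R(0)\ge q-\delta b_0.\tag{12}$$
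Insert this in (4) and in the equality (10). With $Q=2\alpha_1\alpha_2+\alpha_3\omega_3$, the result is
$$Qb_0\le\frac{\Omega\,(\alpha_1\alpha_2-\alpha_3\Delta)}{4\alpha_2\alpha_3}.$$
Expanding both sides verifies the identity
$$\alpha_2Q-(\omega_1+\omega_2)(\alpha_1\alpha_2-\alpha_3\Delta)=\Delta\big(\alpha_1(\alpha_3-\alpha_2)+2\alpha_3^2\big).$$
Its right side is at least $2\Delta\alpha_3^2$. Also $Q\le3\alpha_3\omega_3$ and $\omega_3q=\Omega/(4\alpha_3)$. Therefore
$$g_0:=(\omega_1+\omega_2)b_0-\omega_3q\le-\frac{\delta\,\Omega}{6\alpha_2}.\tag{13}$$

Suppose first that $\Delta=0$. Then (9) gives $g\ge0$, so equality holds in (13), and hence in (12). This means that $\rho$ is concentrated at $0$, and by (6) that $a=3/8$. Exchanging vertices 1 and 2 shows that $\rho$ is also concentrated at $1$, so $\rho=0$. Then $2\omega_2a=q$ by (8), which says that $\alpha_2=2\alpha_3$. This is impossible.

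Thus $\Delta>0$, and the least weight is unique. By (9), $e^{-(\omega_1+\omega_2)x/\delta}g(x)$ is nonincreasing, so $g\le g_0<0$. Using (9) again,
$$(\omega_1+\omega_2)b<\frac{\Omega}{4\alpha_3},\qquad b'\le-\frac{\Omega}{6\alpha_2}.\tag{14}$$

**Step 5: the contradiction.** Relabel so that $\alpha_1$ is the least weight. Steps 1–3 and (12) hold for any labelling. Apply (14) to both sides meeting at vertex 1. It shows that $b$ and $\tilde b$ increase away from this vertex at rate at least $\Omega/(6\alpha_1)$, and that
$$(\omega_1+\omega_2)b_0\le\omega_3q,\qquad\omega_1\tilde b_0\le\frac{\Omega}{4\alpha_2}.$$
The first inequality and (12) give $b_0\le\omega_3R(0)$. By (4),
$$m'(0+)=\frac{2\alpha_3\omega_3}{\alpha_1}\big(b_0-\omega_3R(0)\big)\le0.$$
However, (5) is an equality in the limit $x\to0$, by (11). Comparing first-order terms yields
$$m'(0+)\ge\frac{\Omega}{3\alpha_1}-\omega_1\tilde b_0\ge\frac{\Omega}{3\alpha_1}-\frac{\Omega}{4\alpha_2}>0.$$
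This contradiction proves Theorem 2. ∎

### A.5 Proof of the corollary in Section 3

Suppose that solutions of (1) exist on $h_j$-dense subsets, with $h_j\to0$. Their masses are uniformly bounded, so a subsequence converges weakly to a measure on $\mathcal Y$. The corresponding functions $u$ are uniformly Lipschitz. The limit therefore satisfies (1) on all of $\mathcal Y$. ∎

## B Proofs for Section 4

By rescaling, we may take $\epsilon=1$. For $s>0$, let $G_s$ be the density of $\sqrt{2T}\,W$, where $W$ is a standard Gaussian vector and $T$ is an independent Gamma variable of shape $s$. This is the Bessel kernel, with Fourier transform $(1+|\xi|^2)^{-s}$. We put $G_0=\delta_0$ and $M=\lceil\kappa\rceil$.

The density $G_\kappa$ is proportional to $e^{-|x|}$ (see [11]). After multiplying $\lambda$ by a constant, (1) thus becomes $G_\kappa*\lambda=1$ on $\mathcal Y$.

A solution of (1) supported on $\mathcal Y_r$ gives mass at most $e^{r+2}$ to every unit ball. Together with the exponential decay of the kernel, this allows us to pass to vague limits in (1).

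### B.1 Proof of Theorem 4

Let $\mathcal Y=\{y_1\le0\}$. By averaging over larger and larger cubes of translations parallel to the boundary, we may assume that $\lambda=\lambda_1\otimes\mathrm{Leb}_{n-1}$. Here $\lambda_1$ is a measure on $(-\infty,r]$ with uniformly bounded mass on unit intervals.

Let $\gamma_s$ be the Gamma density of shape $s$. A marginal of $G_\kappa$ is the law of the difference of two independent variables with density $\gamma_\kappa$. So the equation becomes
$$\gamma_\kappa*w=1\ \text{ on }(-\infty,0],\qquad w(y)=\int\gamma_\kappa(z-y)\,\lambda_1(dz).$$
This holds iff $w=1$ on $(-\infty,0]$. For the nontrivial direction, note that $w$ is bounded and continuous, convolve with $\gamma_{M-\kappa}$ if $M>\kappa$, and apply $(1+d/dy)^M$.

Put $\nu(dz)=e^{-z}\lambda_1(dz)$ and
$$F_s(x)=\frac1{\Gamma(s)}\int_{z>-x}(x+z)^{s-1}\,\nu(dz).$$
The equation is now
$$F_\kappa(x)=e^x\qquad\text{for }x\ge0.\tag{15}$$

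**Lower bound.** For $s>0$ we have $F_{s+1}'=F_s$ in distributions. Hence $F_s(x)=e^x$ for almost every $x>0$ and for $s=\beta+1,\dots,\beta+2k=\kappa$. For every polynomial $P$ of degree less than $2k$, it follows that
$$\int_{z>-x}P(x+z)(x+z)^\beta\,\nu(dz)=e^x\int_0^\infty P(t)\,t^\beta e^{-t}\,dt.$$
Take $P(t)=(r+x-t)p(t)^2$, where $p(t)=L_k^{(\beta)}(t)/(t-\tau_n)$. The left side is nonnegative. By orthogonality, the right side is
$$e^x(r+x-\tau_n)\int_0^\infty p(t)^2t^\beta e^{-t}\,dt.$$
Letting $x\to0$ gives $r\ge\tau_n$.

**Construction.** Let $t_1,\dots,t_k$ be the zeros of $L_k^{(\beta)}$. Gaussian quadrature [16, Section 3.4] provides weights $w_i>0$ such that $\sum_iw_iP(t_i)=\int_0^\infty P(t)t^\beta e^{-t}dt$ for all $P$ of degree less than $2k$. Define
$$f(x)=e^x-\frac1{\Gamma(\kappa)}\sum_iw_it_i^{-\beta}(x+t_i)^{\kappa-1}\qquad(x\ge0).$$
The quadrature formula gives $f^{(j)}(0)=0$ for $j<2k$. The $M$-th derivative of $(x+t_i)^{\kappa-1}$ is zero if $\kappa$ is an integer, and negative otherwise. Thus $f^{(M)}>0$.

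If $\beta\le0$, then $M=2k$. If $\beta>0$, then $M=2k+1$ and
$$f^{(2k)}(0)=1-\frac1{\Gamma(\beta)}\sum_i\frac{w_i}{t_i}\ge0.$$
To see this, apply the quadrature formula to the polynomial $\big(1-L_k^{(\beta)}(t)^2/L_k^{(\beta)}(0)^2\big)/t$. It has degree $2k-1$, is at most $1/t$ on $(0,\infty)$, and equals $1/t$ at the nodes.

Let $I^s$ be convolution with $x_+^{s-1}/\Gamma(s)$, with $I^0$ the identity. In both cases, Taylor's formula gives $f=I^M\sigma$ for the nonnegative measure $\sigma=f^{(M-1)}(0)\delta_0+f^{(M)}(x)\,dx$ on $[0,\infty)$.

Take $\nu$ to be $\sum_iw_it_i^{-\beta}\delta_{t_i}$ plus the reflection of $I^{M-\kappa}\sigma$ about $0$. Since $I^\kappa I^{M-\kappa}=I^M$, this measure satisfies (15). Its only mass on $(0,\infty)$ is at $t_1,\dots,t_k$. ∎

**Proof of the corollary.** Place the origin at a boundary point of $\mathcal Y$ with a unique supporting hyperplane. The bodies $\epsilon\mathcal Y$ increase to a set containing the interior of a half-space $H$, and they are contained in $H$. Suppose that they have solutions with margin $r$ along a sequence $\epsilon\to\infty$. A vague limit is then a solution for $H$ with margin $r$, so $r\ge\tau_n$. ∎

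### B.2 Proof of Theorem 5: lower bound

Let $\lambda$ be a solution supported on $\mathcal Y_r$, and let $r'>r$. For interior points $y$ whose first coordinate is close enough to its maximum on $\mathcal Y$, we have $X:=z_1-y_1\le r'$ on $\operatorname{supp}\lambda$. These points form a set of positive measure.

**The case $n\ge6$.** Put $j=\lfloor(n-2)/4\rfloor\ge1$ and $s=\kappa-(2j+1)\ge1/2$. If $P$ is a polynomial of degree at most $2j+1$, then the Fourier transform of $PG_s$ is a polynomial times $(1+|\xi|^2)^{-\kappa}$. So $PG_s=DG_\kappa$ for a differential operator $D$ with constant coefficients, whose constant term is $\int PG_s$. Applying $D$ to $G_\kappa*\lambda=1$, and using that $G_s$ is even, gives
$$\int P(z-y)G_s(z-y)\,\lambda(dz)=\int PG_s\qquad\text{for a.e. interior }y.\tag{16}$$

Let $\mu_i$ be the $i$-th moment of a marginal of $G_s$. The odd moments vanish, and
$$\theta^2:=\frac{\mu_{2j}}{\mu_{2j-2}}=2(2j-1)(s+j-1)\ge(2j-1)^2.$$
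Take $P=(r'-X)(X^j+\theta X^{j-1})^2$, with $\theta>0$. The left side of (16) is nonnegative for the points $y$ chosen above. The right side equals $2\mu_{2j}(r'-\theta)$. Hence
$$r\ge2j-1\ge\max\Big(\frac n9,\frac{n-7}2\Big).$$

**The case $2\le n\le5$.** We may assume that $r'<1/2$. Under $K(y)$, put $S=|z-y|$ and $V=X/S$. The second distributional derivatives of $e^{-|x|}$ are integrable functions. Hence, for almost every interior $y$, the equations $\partial_1u=0$, $\partial_1^2u=0$ and $\Delta u=0$ read
$$\mathbb EV=0,\qquad\mathbb EV^2=\mathbb E\frac{1-V^2}S,\qquad\mathbb E\frac1S=\frac1{n-1}.$$
Since $V\le r'/S$, we get $\mathbb EV^2\le\mathbb E|V|=2\mathbb EV_+\le2r'$. By Cauchy–Schwarz,
$$(1-2r')^2\le\big(\mathbb E(1-V^2)\big)^2\le\mathbb E\frac{1-V^2}S\cdot\mathbb ES\le2r'\,\mathbb ES.$$
The bound on the mass of unit balls shows that $\mathbb ES$ is at most an absolute constant. So $r$ is bounded below by a positive absolute constant. ∎

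### B.3 Proof of Theorem 5: upper bound

Let $\mathcal Y$ be any nonempty set. Put $p=3n$ and $\mathcal Z=\mathcal Y_r$, where $r\ge2p+2n$ will be chosen below. All implied constants are absolute. Below, $e$ is an arbitrary unit vector and $0\le i\le2n$. Note that $M\le n$.

**A cutoff function.** Let $\eta(x)=A(1-|x|^2/p^2)_+^p$ be normalized to have integral $1$. It is of class $C^{p-1}$. Integrating over the ball of radius $p/2$ shows that $A$ times the volume of its support is at most $2^n(4/3)^p$.

On a chord of the support, $\eta$ is $Ap^{-2p}$ times a product of $2p$ linear factors, each of slope $\pm1$ and bounded by $2p$. Thus $|\partial_e^i\eta|\le4^pA$.

The function $\chi=\eta*\mathbf 1_{\mathcal Y_p}$ therefore equals $1$ on $\mathcal Y$, vanishes outside $\mathcal Y_{2p}$, and satisfies $|\partial_e^i\chi|\le e^{O(n)}$.

**The contribution of distant reports.** Let $|x|\ge2n$, and let $t$ be complex with $|t|\le n$. If $\phi$ is the angle between $x$ and $e$, then
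$$|x|^2+2t\langle x,e\rangle+t^2=(|x|+te^{\mathrm i\phi})(|x|+te^{-\mathrm i\phi}).$$
Both factors have real part at least $|x|-n>0$, and hence so does their geometric mean. Cauchy's estimate gives
$$|\partial_e^iG_\kappa(x)|\le i!\,n^{-i}e^nG_\kappa(x)\le e^{O(n)}G_\kappa(x).$$
Under $G_\kappa$, the radius is a Gamma variable of shape $n$, so it exceeds $R$ with probability at most $2^ne^{-R/2}$.

For $\varphi\in L^\infty$, put $h_\varphi=G_\kappa*(\varphi\mathbf 1_{\mathcal Z^c})$. The last two bounds show that, on $\mathcal Y_{2p}$,
$$|\partial_e^ih_\varphi|\le e^{O(n)-r/2}\|\varphi\|_\infty.$$

**The correction.** Define a linear operator on $L^\infty$ by
$$\mathcal S\varphi=G_{M-\kappa}*(1-\Delta)^M(\chi h_\varphi),\qquad\text{so that}\qquad G_\kappa*\mathcal S\varphi=\chi h_\varphi.$$
For $j\le n$, the operator $\Delta^j$ is the average of $\partial_e^{2j}$ over the unit sphere, multiplied by
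$$\prod_{l<j}\frac{n+2l}{2l+1}\le\binom{n+j-1}{j}\le4^n.$$
Leibniz's rule now gives $\|\mathcal S\|\le e^{O(n)-r/2}$. Taking $r=Cn$, for a large enough absolute constant $C$, makes this norm at most $1/3$.

The function $w=\sum_{j\ge0}\mathcal S^j1$ then lies between $1/2$ and $3/2$ a.e., and satisfies $w=1+\mathcal Sw$. Consequently
$$G_\kappa*(w\mathbf 1_{\mathcal Z})=G_\kappa*w-h_w=1+\chi h_w-h_w,$$
which equals $1$ on $\mathcal Y$. So $w\mathbf 1_{\mathcal Z}$, multiplied by the normalizing constant of $G_\kappa$, is the required scaling function. ∎
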